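# Limit Laws of Empirical Distribution Functions for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F_n$ be the empirical distribution function of the coordinates of an isotropic log-concave vector $X$ in $\mathbf R^n$. Using the recently proved Kannan–Lovász–Simonovits inequality, we show that $\sqrt n(F_n-\mathbf EF_n)$ is tight in a weighted $L^2$ space and that each of its limit laws is log-concave. The convergence is locally uniform on open intervals where the marginal densities stay bounded below. For exchangeable data with converging marginals, the possible limits are determined exactly.

Without any symmetry assumption, we also determine the limit laws of $|X|-\sqrt n$. They are the centered laws that are more log-concave than $N(0,2)$. For uniform distributions on convex bodies, $N(0,2)$ is replaced by $N(0,1)$.

# Chapter 1. Introduction

For independent observations, the theorems of Kolmogorov and Donsker give both the size and the limit law of the error of the empirical distribution function. Bobkov and Götze [7] and Kim [15] estimated the size of this error for dependent data under Poincaré-type inequalities. One of the two main models in [15] takes as data the coordinates of a random point in a convex body, or of a log-concave vector.

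We ask what replaces Donsker's theorem in this model. The limits need not be Gaussian, but they are always log-concave. Thus Prékopa's theorem on linear images holds asymptotically for the map from a sample to its empirical process, although this map is far from linear. The limit also acquires curvature that the joint potential need not have. Computing this curvature leads to two exact classifications.

Chapter 2 states the problem and the results. Chapter 3 proves two general principles for nonlinear images of log-concave measures. Chapter 4 establishes tightness, and Chapter 5 treats exchangeable data. Chapter 6 contains the applications to the Euclidean norm and to random matrices. The Appendix recalls the proof of a recent inequality that supplies a sharp constant.

# Chapter 2. The Problem of Limit Laws for Empirical Distributions

## 2.1 Definitions, Notation, and the Problem

Throughout, $n\to\infty$ along some sequence of dimensions. Unless stated otherwise, $X=X^{(n)}$ is a log-concave vector in $\mathbf R^n$ with law $\mu$, which is *isotropic*: it has mean zero and identity covariance. Put
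$$F_n(x)=\frac1n\operatorname{card}\{i:X_i\le x\},\qquad F=\mathbf EF_n,\qquad Z_n=\sqrt n\,(F_n-F),$$
$$S_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_i)-\mathbf Eg(X_i)\big).$$
For smooth $g$ with $g'$ of polynomial growth, $S_n(g)=-\int g'Z_n\,dx$. We regard $Z_n$ as a random element of
$$\mathcal H=L^2(\mathbf R,(1+x^4)\,dx),$$
which embeds continuously in $L^1(\mathbf R)$. A *limit law* means a weak limit along a subsequence.

**Problem.** Is $Z_n$ tight, and which laws occur as its limits?

**Definition 2.1.** Let $B$ be a positive semidefinite matrix. A probability measure $\lambda$ on $\mathbf R^k$ is *$B$-log-concave* if $e^{\langle Bt,t\rangle/2}\lambda(dt)$ has a log-concave density on some affine subspace. Point masses are allowed.

The case $B=0$ is ordinary log-concavity. On the line, a $(1/v)$-log-concave law is called *more log-concave than $N(0,v)$*.

By Borell's results [8], the property is preserved when $\lambda$ converges weakly and $B$ converges. Also, a law on $\mathcal H$ is log-concave if and only if its finite-dimensional continuous linear images are.

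## 2.2 Earlier Results

Under a Poincaré inequality with bounded constant, [15] gives the rate $n^{-1/4}\log n$ in the Lévy distance. For equal means, [7] gives $(n^{-1}\log n)^{1/3}$ in the Kantorovich distance. Variance bounds of the classical order for nonsmooth additive statistics are available when the potential has two-sided Hessian bounds [1, 2].

Gaussian limit theorems are known for special models built from independent variables. Examples are the empirical process on spheres [24] and norms on $\ell_p$-balls [14].

For general $X$, Klartag and Lehec [19] proved the thin-shell bound $\operatorname{Var}|X|^2\le Cn$, and Chen and Klartag [10] found the sharp value $C=8$. These results give the width of the shell. Theorem 2.4 below describes how mass can be distributed across it.

## 2.3 Main Results

**Theorem 2.2.** *Let $X^{(n)}$ be isotropic and log-concave.*

1. *The sequence $Z_n$ is tight in $\mathcal H$, and every limit law is log-concave.*
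2. *Let $J$ be an open interval. Suppose that on each compact subset of $J$ the densities of the $X_i$ are bounded away from zero, uniformly in $i$ and in large $n$. If $Z_n\Rightarrow Z$ in $\mathcal H$, then $Z$ has a version continuous on $J$, and $Z_n\Rightarrow Z$ in the uniform norm on every compact interval $\Delta\subset J$.*

Along such a subsequence, the Kolmogorov, Cramér and Kantorovich statistics $\sup_\Delta|Z_n|$, $\|Z_n\|_{L^2}$ and $\|Z_n\|_{L^1}$ therefore converge in law. Since they are seminorms, their limiting distribution functions are log-concave.

Now fix a log-concave distribution function $G$ with mean zero, variance one and density $p$. Let $J_G$ be the interior of its support. The function
$$I(u)=p(G^{-1}(u)),\qquad 0<u<1,$$
is concave [6]. For $Z\in\mathcal H$ and $\kappa\in C_c^\infty(0,1)$, define
$$\zeta_0=\int Z\,dx,\qquad \zeta(\kappa)=\int Z(x)\,\kappa'(G(x))\,dx.$$

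**Theorem 2.3.** *For a random element $Z$ of $\mathcal H$, the following are equivalent.*

*(a) $Z_n\Rightarrow Z$ for some exchangeable isotropic log-concave vectors with $F\to G$.*

*(b) $Z_n\Rightarrow Z$ for some isotropic log-concave vectors $X$ that can be coupled with i.i.d. samples $X'$ from $G$ so that $\mathbf E|X-X'|^2=o(n)$.*

*(c) $Z$ vanishes a.e. outside $J_G$, and $\operatorname{Var}\zeta_0=1$. Whenever $\kappa_1,\dots,\kappa_k\in C_c^\infty(0,1)$ are orthonormal in $L^2(du/I^2)$, the vector*
$$(\zeta_0,\zeta(\kappa_1),\dots,\zeta(\kappa_k))$$
*is centered and $\operatorname{diag}(0,1,\dots,1)$-log-concave.*

To interpret (c), write $Z=pv$. If $v$ has the increments of a Brownian motion with clock $dx/p(x)$, the $\zeta(\kappa_j)$ are independent standard normal variables. So the possible laws of $v$ are, formally,
$$\exp\Big\{-\frac12\int v'^2p\,dx-W(v)\Big\}\,dv,\qquad W\text{ convex},$$
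subject only to the normalization of the mean and of $\operatorname{Var}\zeta_0$.

For example, $Z=\zeta_0p$ is a limit for every log-concave $\zeta_0$ with mean zero and variance one. When $G$ is uniform, this process is discontinuous at the ends of $J_G$. The jumps of $Z_n$ tend to zero, so part 2 of Theorem 2.2 cannot hold on the whole line in general.

**Theorem 2.4.** *The limit laws of $|X|-\sqrt n$ are as follows.*

1. *For isotropic log-concave vectors, they are exactly the centered laws that are more log-concave than $N(0,2)$.*
2. *For isotropic vectors uniformly distributed on convex bodies, they are exactly the centered laws that are more log-concave than $N(0,1)$.*

Thus a centered half-normal law with suitable scale is a possible limit. A nondegenerate uniform or exponential law is not, however small its variance.

# Chapter 3. Poincaré-type Inequalities and Nonlinear Images

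## 3.1 Analytic Tools

We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the matrix norms. In $L^r$ norms of matrix fields, the latter is used. The letter $\Gamma$ denotes an independent standard Gaussian vector, and $\mathrm{PI}(\sigma^2)$ denotes the inequality $\operatorname{Var}f\le\sigma^2\mathbf E|\nabla f|^2$. We use three known results.

**(A) The K-L-S inequality** (Bizeul, Klartag and Lehec [5, Theorem 1.1], a recent preprint building on work of Song and Zhang). A log-concave measure with covariance $A$ satisfies $\mathrm{PI}(C\|A\|_{op})$.

Consequently, 1-Lipschitz functions concentrate exponentially at scale $C\|A\|_{op}^{1/2}$. By [20], we also have
$$\mathbf E|w-\mathbf Ew|\le C\|A\|_{op}^{1/2}\,\mathbf E\|Dw\|_{HS}.\tag{3.1}$$
The vector-valued form follows by applying the scalar form to $\langle w,\Gamma\rangle$ and averaging over $\Gamma$.

**(B) Gaussian conditioning.** Given $Y=\sqrt\varepsilon X+\Gamma=y$, the law of $X$ is
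$$\mu_y(dx)\propto e^{\sqrt\varepsilon\langle y,x\rangle-\varepsilon|x|^2/2}\mu(dx).\tag{3.2}$$
This is a form of Eldan's stochastic localization [12]. If $\mu$ is isotropic and log-concave and $\varepsilon\le c/\log^2n$, the covariance $A_y$ of $\mu_y$ satisfies $\mathbf E\|A_Y\|_{op}^3\le C$. See [18, Section 5], combined with (A).

**(C) The Stein kernel bound** of Chen–Klartag and Letwin [10, 21]. If $X$ is centered and log-concave with nonsingular covariance $A$, then
$$\mathbf E\langle X,w(X)\rangle\le\sqrt2\,\|A\|_{HS}\,\|Dw\|_2\qquad(w\in C_c^\infty(\mathbf R^n;\mathbf R^n)).$$
The proof is recalled in the Appendix. The bounds in (B) and (C) are needed only for Theorem 2.4.

We also use the following standard facts.

- Isotropic log-concave densities in dimensions one and two are at most $Ce^{-c|x|}$. On the line they are at most $1$, and at least $c$ on $[-c,c]$.
- Weak convergence of log-concave laws in a fixed dimension implies convergence of moments.
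- Every isotropic log-concave law is a weak limit of *regular* isotropic ones [5, Section 2]. Regular means that the density is $e^{-V}$, where $V$ is smooth, its derivatives have polynomial growth, and $\nabla^2V$ lies between two positive multiples of the identity.

For a smooth positive density $e^{-V}$, let $L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{tL}$. The space $C_c^\infty$ is a core for $L$, and on it Bochner's identity holds:
$$\|Lu\|_2^2=\|\nabla^2u\|_2^2+\mathbf E\langle\nabla^2V\,\nabla u,\nabla u\rangle.\tag{3.3}$$

## 3.2 A Nonlinear Form of Prékopa's Theorem

**Theorem 3.1.** *Let $\mu_n$ have log-concave densities on Euclidean spaces and satisfy $\mathrm{PI}(\sigma^2)$ with fixed $\sigma$. Let $T_n$ be maps into $\mathbf R^k$ such that $\langle a,T_n(x)\rangle+\eta_n|x|^2/2$ is convex for all unit vectors $a$, where $0<\eta_n\to0$. Then every limit law of $T_n$ is log-concave.*

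*Proof.* Suppose $T_n\Rightarrow\lambda$, and use (3.2) with $\varepsilon=\sqrt{\eta_n}$. For $|f|\le1$, put
$$m(y)=\int f\,d\mu_y,\qquad \tilde m(x)=\mathbf Em(\sqrt\varepsilon x+\Gamma).$$
The function $\tilde m$ is $\sqrt\varepsilon$-Lipschitz, so
$$\operatorname{Var}m(Y)=\operatorname{Cov}(f(X),\tilde m(X))\le\sigma\sqrt\varepsilon.$$
Apply this to $f=\phi(T_n)$, with $\phi$ in a countable convergence-determining class. We can then choose points $y_n$ so that the law of $T_n$ under $\mu_{y_n}$ still tends to $\lambda$.

The function
$$(x,t)\longmapsto\frac\varepsilon2|x|^2+\frac1\varepsilon|T_n(x)-t|
=\frac1\varepsilon\sup_{|a|=1}\Big\{\frac{\eta_n}2|x|^2+\langle a,T_n(x)-t\rangle\Big\}$$
is jointly convex. Let $\Xi$ be independent with density proportional to $e^{-|t|}$. By Prékopa's theorem, $T_n+\varepsilon\Xi$ is log-concave under $\mu_{y_n}$. Its law also tends to $\lambda$. $\square$

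## 3.3 Curvature of the Limit

The next argument adapts the $L^2$ method used for variance bounds in [4, 16]. We apply it to all Gaussian localizations of the statistic.

Assume that $\mu_n$ has a smooth positive log-concave density on $\mathbf R^n$ and satisfies $\mathrm{PI}(\sigma^2)$. Let $T=T_n:\mathbf R^n\to\mathbf R^k$ be smooth, with
$$T\Rightarrow\lambda,\qquad \|DT\|_{L^4(\mu_n)}\le C,\qquad \|\nabla^2T_j\|_{op}\le C/\sqrt n$$
for each component $T_j$.

Given $\tau>0$ and $t_*\in\mathbf R^k$, choose a smooth convex $Q_n\ge0$ with $|\nabla Q_n|\le2\tau\log n$ that equals $\tau|t-t_*|^2/2$ when $|t-t_*|\le\log n$. Define
$$\nu_n\propto e^{-Q_n(T)}\mu_n.$$
Then $\nu_n\le C\mu_n$, where constants may now depend on $\tau$, $t_*$ and $\lambda$. The Hessian of the potential of $\nu_n$ is at least
$$DT^{\mathsf T}\,\nabla^2Q_n(T)\,DT-\eta_n\mathrm{Id},\qquad\eta_n=Cn^{-1/2}\log n.\tag{3.4}$$

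**Proposition 3.2.** *Let $B$ be an orthogonal projection in $\mathbf R^k$. Suppose that for every $\tau$ and $t_*$,*
$$\int\big\langle\nabla\langle b,T\rangle,w\big\rangle\,d\nu_n\le(1+o(1))\|Dw\|_{L^2(\nu_n)}+o(1)\|w\|_{L^2(\nu_n)},\tag{3.5}$$
*uniformly over unit vectors $b$ in the range of $B$ and vector fields $w\in C_c^\infty$. Then $\lambda$ is $B$-log-concave.*

*Proof.* Expectations, norms and the operator $L$ refer to $\nu_n$. For $u\in C_c^\infty$, put
$$\xi=DT\,\nabla u,\qquad m=\mathbf E\xi,\qquad\Omega=\{|T-t_*|\le\log n\}.$$
By (3.3) and (3.4),
$$\|\nabla^2u\|_2^2+\tau\mathbf E|\xi|^21_\Omega\le\|Lu\|_2^2+\eta_n\|\nabla u\|_2^2.$$
Hölder's inequality gives $\mathbf E|\xi|1_{\Omega^c}\le o(1)\|\nabla u\|_2$. Also, (3.5) with $w=\nabla u$ bounds $|Bm|$. Hence
$$\langle(\tau+B)m,m\rangle\le(1+o(1))\|Lu\|_2^2+o(1)\|\nabla u\|_2^2.\tag{3.6}$$
This extends to all $u$ in the domain of $L$.

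Fix $\phi\in C_c^\infty(\mathbf R^k)$ and $s>0$. Take $f=\phi(T)$ and $u=\int_0^sP_tf\,dt$. Then $-Lu=f-P_sf$, and the spectral theorem gives
$$\|Lu\|_2^2\le\operatorname{Var}f,\qquad\|\nabla u\|_2^2\le s\operatorname{Var}f.$$
The reverse local Poincaré inequality [3, Section 4.7], with curvature $-\eta_n$, gives $|\nabla P_sf|^2\le\|\phi\|_\infty^2/s$ for large $n$. Since $\nu_n\le C\mu_n$, the Poincaré inequality for $\mu_n$ yields $\operatorname{Var}P_sf\le C/s$. It also bounds the variances of the $T_j$. For $a\in\mathbf R^k$, (3.6) therefore implies
$$\begin{aligned}\operatorname{Cov}(f,\langle a,T\rangle)&=\langle a,m\rangle+O(s^{-1/2})\\
&\le\langle(\tau+B)^{-1}a,a\rangle^{1/2}(\operatorname{Var}f)^{1/2}+o(1)+O(s^{-1/2}).\end{aligned}$$

Under $\nu_n$, the law of $T$ tends to $\lambda_{\tau,t_*}\propto e^{-\tau|t-t_*|^2/2}\lambda$. Let $n\to\infty$, then $s\to\infty$, and then let $\phi$ approach $\langle a,\cdot\rangle$ in $L^2(\lambda_{\tau,t_*})$. We obtain
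$$\operatorname{Cov}(\lambda_{\tau,t_*})\le(\tau+B)^{-1}.$$
The potential of $\lambda*N(0,\tau^{-1}\mathrm{Id})$ has Hessian at $t_*$ equal to
$$\tau-\tau^2\operatorname{Cov}(\lambda_{\tau,t_*})\ge\frac\tau{\tau+1}B.$$
Letting $\tau\to\infty$ completes the proof. $\square$

# Chapter 4. Tightness of the Empirical Process

## 4.1 Transport Between Parallel Sections

Let $\mu$ be regular and isotropic, with density $\rho$. Write $x=(s,y)$, where $s=x_1$. Let $\rho_1=e^{-\psi}$ be the density of $X_1$, and let $\mu^s$ be the conditional law of $y$.

For $a\ne b$, let $y\mapsto y+w(y)$ be the Brenier map from $\mu^a$ to $\mu^b$. By Caffarelli's regularity theory and contraction theorem [9], it is a smooth bi-Lipschitz diffeomorphism. Denote the eigenvalues of its derivative by $\lambda_j>0$.

Put $s_\theta=a+\theta(b-a)$ for $0\le\theta\le1$. Log-concavity and the change of variables formula give
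$$\rho(s_\theta,y+\theta w)\det(\mathrm{Id}+\theta Dw)\ \ge\ \rho(a,y)\Big(\frac{\rho_1(b)}{\rho_1(a)}\Big)^\theta\prod_j\frac{1-\theta+\theta\lambda_j}{\lambda_j^\theta}.\tag{4.1}$$
The product is at least one. This is McCann's interpolation inequality [22]. Its combination with a Poincaré inequality follows the idea of [11, 13].

**Lemma 4.1.** *Let $\ell=\log\big(e/\min\{\rho_1(a),\rho_1(b)\}\big)$. For every $r\ge1$,*
$$\|w\|_{L^r(\mu^a)}\le C_r\,\ell^2(1+|\psi'(b)|).$$

*Proof.* Let $s$ lie between $a$ and $b$. By the bound on planar densities, every unit linear functional of $y$ has tails at most $Ce^{\ell-ct}$ under $\mu^s$. So $\mu^s$ has barycenter of norm at most $C\ell$ and covariance at most $C\ell^2\mathrm{Id}$. Also $|a-b|\le C\ell$.

Apply (4.1) to the inverse map $\mathrm{Id}+\tilde w$, whose derivative has eigenvalues $\tilde\lambda_j$. Integrate, use Jensen's inequality, and differentiate at $\theta=0$. This gives
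$$\int\sum_j(\tilde\lambda_j-1-\log\tilde\lambda_j)\,d\mu^b\le\psi(a)-\psi(b)-\psi'(b)(a-b)\le C\ell(1+|\psi'(b)|).$$
Since $t-1-\log t\ge c\min\{|t-1|,|t-1|^2\}$, a bound of the same form holds for $\int\|D\tilde w\|_{HS}\,d\mu^b$. By (3.1) and the bound on barycenters,
$$\int|w|\,d\mu^a=\int|\tilde w|\,d\mu^b\le M:=C\ell^2(1+|\psi'(b)|).$$

As a function of the midpoint $z=y+w(y)/2$, the vector $w$ is 2-Lipschitz, because its derivative has eigenvalues $2(\lambda_j-1)/(\lambda_j+1)$. By (4.1), the law of $z$ is at most $e^\ell\mu^{s_{1/2}}$. Hence $\{|w|\le2M\}$ has $\mu^{s_{1/2}}$-measure at least $e^{-\ell}/2$.

Exponential concentration for $\mu^{s_{1/2}}$, followed by the same domination, gives
$$\mu^a\{|w|>2M+C\ell^2+t\}\le Ce^{-ct/\ell}.$$
Integrating this tail proves the lemma. $\square$

**Lemma 4.2.** *Let $\mu$ be regular and isotropic, $g\in C_c^\infty(\mathbf R)$, and $f\in H^1(\mu)$.*

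1. *Suppose the density of $X_i$ is at least $\beta>0$ on the $\beta$-neighborhood of an interval $\Delta$. There is $U_i\ge0$, independent of $f$ and $g$, with $\|U_i\|_r\le C_{r,\beta}$ for all finite $r$, such that for $g$ supported in $\Delta$,*
$$|\mathbf Eg'(X_i)f|\le\mathbf E\,|g(X_i)|\,U_i\,(|f|+|\nabla f|).$$
2. *If $|g(s)|\le1+s^4$, then $|\mathbf Eg'(X_i)f|\le C(\|f\|_2+\|\nabla f\|_2)$.*

*Proof.* Take $i=1$. By density, assume $f\in C_c^\infty$. Writing $f$ as the difference of the functions $(\sqrt{f^2+\delta^2}\pm f)/2$ and letting $\delta\to0$, we reduce to smooth bounded $f\ge0$ with bounded gradient.

Set $\Phi(s)=\int f(s,y)\rho(s,y)\,dy$, so that $\mathbf Eg'(X_1)f=-\int g\Phi'$. By (4.1),
$$\Phi(s_\theta)\ge\rho_1(b)^\theta\int f(s_\theta,y+\theta w)\rho(a,y)\,dy,$$
with equality at $\theta=0$. Therefore
$$(a-b)\Phi'(a)\le\psi(b)\Phi(a)+\int|\nabla f|\,(|a-b|+|w|)\,\rho(a,y)\,dy.\tag{4.2}$$

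For $a\in\Delta$, use both $b=a+\beta/2$ and $b=a-\beta/2$. Convexity gives $|\psi'(b)|\le C_\beta$. We obtain
$$|\Phi'(a)|\le\int U_1\,(f+|\nabla f|)\,\rho(a,y)\,dy,\tag{4.3}$$
where $U_1=C_\beta(1+|w_+|+|w_-|)1_\Delta(a)$ involves the two displacements. Lemma 4.1 bounds its moments. This proves part 1.

For arbitrary $a\neq0$, take $b=-b_0\operatorname{sgn}a$, with a small absolute $b_0>0$. Then (4.2) gives
$$\operatorname{sgn}(a)\Phi'(a)\le\int U\,(f+|\nabla f|)\,\rho(a,y)\,dy.$$
Here $\|U\|_r\le C_r$, by Lemma 4.1 and the bound $\int\rho_1\log^{2r}(e/\rho_1)\le C_r$. Integration by parts on the two half-lines yields
$$\int(1+s^4)|\Phi'|=2\int(1+s^4)\big(\operatorname{sgn}(s)\Phi'\big)_++2\Phi(0)+4\int|s|^3\Phi.$$
We have $\Phi(0)\le C\int_{-b_0}^{b_0}(\Phi+|\Phi'|)$, and (4.3) applies on this interval. By Hölder's inequality, all three terms are at most $C(\|f\|_2+\|\nabla f\|_2)$. $\square$

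## 4.2 Empirical Characteristic Functions

*Proof of Theorem 2.2, part 1.* First let $\mu$ be regular and $g\in C_c^\infty$, with $|g(s)|\le1+s^4$. Solve $-Lu=S_n(g)$. Lemma 4.2, (A) and (3.3) give
$$\|S_n(g)\|_2^2=\frac1{\sqrt n}\sum_i\mathbf Eg'(X_i)\partial_iu\le C(\|\nabla u\|_2+\|\nabla^2u\|_2)\le C\|S_n(g)\|_2.$$
Approximate first $\mu$ and then $g$. For all isotropic log-concave $X$ and bounded Borel $g$, we get
$$\|S_n(g)\|_2\le C\sup_s\frac{|g(s)|}{1+s^4}.\tag{4.4}$$

In particular, the empirical characteristic function has standard deviation at most $C/\sqrt n$ at every frequency $t$. The corresponding bound in [15] grows linearly in $|t|$.

Applying (4.4) to indicators of half-lines and to $e^{its}$ gives
$$\mathbf EZ_n(x)^2\le C(1+x^4)^{-2},\qquad\mathbf E|\widehat Z_n(t)|^2\le Ct^{-2}.$$
Using Plancherel's identity for $|t|\le1$, we conclude that
$$\mathbf E\Big[\int(1+x^6)Z_n^2\,dx+\int|t|^{1/2}|\widehat Z_n|^2\,dt\Big]\le C.\tag{4.5}$$
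The functional in brackets has compact sublevel sets in $\mathcal H$, which proves tightness.

For $\phi_1,\dots,\phi_k\in C_c^\infty$, the statistics $\int\phi_jZ_n$ have Hessians of order $n^{-1/2}$ as functions of the sample. By (A) and Theorem 3.1, their joint limit is log-concave. These functionals are dense in the dual of $\mathcal H$, so every limit law is log-concave. $\square$

## 4.3 Convergence in the Uniform Norm

**Lemma 4.3.** *Let $\Delta$ have length $h\in[1/n,1]$, and let all marginal densities be at least $\beta$ on its $\beta$-neighborhood. If $g$ is smooth and supported in $\Delta$, with $|g|\le1$ and $|g'|\le C/h$, then*
$$\|S_n(g)\|_r\le C_{r,\beta}\,h^{1/20}\qquad(2\le r<\infty).$$

*Proof.* We may assume that $\mu$ is regular. Let $q=r/(r-1)$ and $S=S_n(g)$. Constants may depend on $r$ and $\beta$.

Majorize $1_\Delta$ by an $h^{-1/4}$-Lipschitz function with values in $[0,1]$ and support of length at most $3h^{1/4}$. Exponential concentration shows that the fraction $N$ of observations in $\Delta$ has $L^r$ norm at most $Ch^{1/4}$. Thus
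$$R:=\Big(\frac1n\sum_i1_\Delta(X_i)U_i^2\Big)^{1/2}\le N^{1/4}\Big(\frac1n\sum_iU_i^4\Big)^{1/4}$$
satisfies $\|R\|_r\le Ch^{1/16}$. By Lemma 4.2,
$$|\mathbf E\langle\nabla S,\nabla u\rangle|\le Ch^{1/16}\big(\|\nabla u\|_q+\|\nabla^2u\|_q\big).\tag{4.6}$$
The left side is also at most $Ch^{-1}\|\nabla u\|_q$.

Let $f\in C_c^\infty$ with $\|f\|_q\le1$. Both $H=P_tf$ and $H=\nabla P_tf$ solve an equation $\partial_tH=LH-AH$ with $A\ge0$. Integration by parts, with $|H|^2$ regularized by a positive constant, gives
$$\frac d{dt}\mathbf E|H|^q\le-q(q-1)\,\mathbf E|H|^{q-2}\|DH\|_{HS}^2.$$
By Hölder's inequality, $\frac d{dt}\|H\|_q^2\le-2(q-1)\|DH\|_q^2$. Interpolation between $L^1$ and $L^2$ also gives $\|P_tf-\mathbf Ef\|_q\le2e^{-ct}$. Together, these imply
$$\|\nabla P_tf\|_q\le Ct^{-1/2}e^{-ct},\qquad\int_t^{2t}\|\nabla^2P_sf\|_q\,ds\le Ce^{-ct}.$$

Now write $\mathbf EfS=\int_0^\infty\mathbf E\langle\nabla S,\nabla P_tf\rangle\,dt$. Use the gradient bound for $t\le h^4$ and (4.6) afterwards. The result is
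$$|\mathbf EfS|\le Ch+Ch^{1/16}\log(2/h).$$
The lemma follows by duality. $\square$

*Proof of Theorem 2.2, part 2.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$g_{j,x}(s)=\chi(2^js-\lfloor2^jx\rfloor).$$
As $x$ ranges over a compact part of $J$, there are $O(2^j)$ distinct functions of the forms
$$g_{j+1,x}-g_{j,x}\qquad\text{and}\qquad g_{j,x+2^{-j}}-g_{j,x}.$$
For $j_0\le j\le j_n=\lfloor\log_2n\rfloor$, with $j_0$ fixed and large, Lemma 4.3 applies to all of them. Taking $r=40$, the expected maximum of $|S_n|$ over these functions is at most $C2^{-j/40}$.

We also have
$$g_{j,x-2^{-j}}\le1_{(-\infty,x]}\le g_{j,x+2^{-j}}.$$
For $j=j_n$, the $F$-integrals of the two outer functions differ by $O(1/n)$. Summing over the levels gives
$$\mathbf E\sup_{x,x'\in\Delta,\ |x-x'|\le2^{-j}}|Z_n(x)-Z_n(x')|\le C2^{-j/40}\qquad(j_0\le j\le j_n).$$
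Together with (4.4), this proves asymptotic tightness in the uniform norm, with continuous limits. Integrals against test functions identify each such limit with $Z$. $\square$

# Chapter 5. Limit Laws for Exchangeable Data

In this chapter we prove Theorem 2.3. Put $B=\operatorname{diag}(0,1,\dots,1)$.

## 5.1 Necessary Conditions

*Proof that (a) implies (b).* Take an independent i.i.d. sample from $G$ and rearrange it to have the same ranks as $X$. The ranks of $X$ form a uniform permutation, so the rearranged vector $X'$ is again i.i.d.

The quantity $|X-X'|^2/n$ is the squared quadratic transport distance between the two empirical measures. Both measures tend to $G$ in probability, and their expected fourth moments are bounded. Hence $\mathbf E|X-X'|^2=o(n)$. $\square$

*Proof that (b) implies (c).* The coupling implies $F\to G$. By (A),
$$\mathbf E\Big(\int\phi Z_n\Big)^2\le C\int\phi^2\,dF,$$
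so $Z$ vanishes outside $J_G$. Centering passes to the limit by (4.5). The variable $\int Z_n=-n^{-1/2}\sum X_i$ is log-concave with variance one, so $\operatorname{Var}\zeta_0=1$. It remains to prove $B$-log-concavity.

*Step 1: smoothing.* Fix $\delta\in(0,1)$. Let $Y=X+\delta\Gamma$ have density $e^{-V}$, and let $Y'=X'+\delta\Gamma$. Denote the distribution function and density of $Y_i'$ by $G_\delta$ and $p_\delta=e^{-\psi_\delta}$.

Set $\kappa_0(u)=u$, choose $g_j$ with $g_j'=-\kappa_j'(G_\delta)$, and define
$$T_j^\delta=\frac1{\sqrt n}\sum_i\big(g_j(Y_i)-\mathbf Eg_j(Y_i)\big),\qquad0\le j\le k.$$
Since $|G_\delta(Y_i)-G(X_i)|\le\delta(1+|\Gamma_i|)$, the Poincaré inequality for $(X,\Gamma)$ gives
$$\Big\|T_j^\delta-\int Z_n\,\kappa_j'(G)\,dx\Big\|_2\le C\delta,\tag{5.1}$$
uniformly in $n$.

*Step 2: the joint score is nearly a product score.* The conditional means of $X$ given $Y=y$ and of $X'$ given $Y'=y$ are
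$$m(y)=y-\delta^2\nabla V(y),\qquad\bar m(y)=\big(y_i-\delta^2\psi_\delta'(y_i)\big)_i.$$
Both maps are 1-Lipschitz, by log-concavity. Put $d=\|X-X'\|_2$. The optimality of conditional means gives
$$\begin{aligned}\|X-\bar m(Y)\|_2&\le\|X'-\bar m(Y')\|_2+2d\\&\le\|X'-m(Y')\|_2+2d\le\|X-m(Y)\|_2+4d.\end{aligned}$$
By orthogonality, $\|m(Y)-\bar m(Y)\|_2^2\le8d\sqrt n+16d^2$. Therefore, for fixed $\delta$,
$$\mathbf E\sum_i\big(\partial_iV(Y)-\psi_\delta'(Y_i)\big)^2=o(n).\tag{5.2}$$

*Step 3: verification of (3.5).* Fix $\theta>1$. We apply Proposition 3.2 to the law of $Y$ and to $T=T^\delta/\theta$, along a subsequence on which $T$ converges in law.

For a unit vector $b$ with $b_0=0$, put
$$\kappa=\sum_jb_j\kappa_j,\qquad h=\kappa(G_\delta)/p_\delta\in C_c^\infty(\mathbf R).$$
Then $\sum b_jg_j'=-h'+\psi_\delta'h$. Let $\tilde V=V+Q_n(T)$ be the potential of $\nu_n$. Integration by parts gives
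$$\int\big\langle\nabla\langle b,T^\delta\rangle,w\big\rangle\,d\nu_n=\frac1{\sqrt n}\int\sum_ih(y_i)\Big[\partial_iw_i+\big(\psi_\delta'(y_i)-\partial_i\tilde V\big)w_i\Big]d\nu_n.$$

By (5.2), the domination of $\nu_n$, and $|\nabla(\tilde V-V)|=O(\log n)$, the second summand contributes $o(1)\|w\|_2$. The first contributes at most
$$\Big(\int\frac1n\sum_ih(y_i)^2\,d\nu_n\Big)^{1/2}\|Dw\|_2.$$
By the coupling and the law of large numbers, the inner integral tends to $\int h^2p_\delta$. As $\delta\to0$, this number tends to $\int\kappa^2/I^2=1$, uniformly in $b$.

Thus (3.5) holds for $T^\delta/\theta$ once $\delta$ is small, and its limit is $B$-log-concave. Use (5.1), let $\delta\to0$, and then let $\theta\to1$. $\square$

## 5.2 Construction of All Limits

The starting model has independent exponential spacings, like the stationary laws of rank-based diffusions [23].

*Proof that (c) implies (a).* First fix $k$, and let $\lambda$ be the law of the vector in (c). Such a law is a weak limit of laws with densities proportional to
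$$\exp\{-W(t)-\langle Bt,t\rangle/2\},\qquad W\text{ convex and Lipschitz}.\tag{5.3}$$
Indeed, replace the convex part of the potential by its $M$-Lipschitz regularization on the supporting affine subspace. Compose with the projection onto that subspace, add $M$ times the distance to it, and let $M\to\infty$. Translation and rescaling of $t_0$ restore the normalizations.

Assume for now that $\lambda$ has the form (5.3). Integrability then implies $W(t)\ge c|t_0|-C(1+|Bt|)$.

*Step 1: a log-concave model.* Let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered coordinates of $x$. For $\kappa$ vanishing at $0$ and $1$, put
$$\Lambda_\kappa(x)=\int\kappa(F_n(s))\,ds=\sum_{l=1}^{n-1}\kappa(l/n)\,(x_{(l+1)}-x_{(l)}).$$
If $\kappa$ is concave, this is a combination of order statistics with nondecreasing coefficients. It is then a maximum of linear functions, hence convex.

Set $I(0)=I(1)=0$ and $I_n(u)=I(u)+n^{-1/4}u(1-u)$. Define
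$$E_l=nI_n(l/n)\,(x_{(l+1)}-x_{(l)}),$$
$$t_0=-\frac1{\sqrt n}\sum_ix_i,\qquad t_j=\frac1{\sqrt n}\sum_{l=1}^{n-1}\frac{\kappa_j(l/n)}{I_n(l/n)}(E_l-1)\quad(1\le j\le k).$$
Then $t_j$ equals $\sqrt n\Lambda_{\kappa_j}$ plus a constant. Consider the symmetric density proportional to
$$\exp\{-n\Lambda_{I_n}(x)-W(t(x))\}.\tag{5.4}$$
The function $W$ is a supremum of affine functions with bounded slopes $(c_j)$. For large $n$, all the corresponding functions $I_n+n^{-1/2}\sum_{j\ge1}c_j\kappa_j$ are concave. So (5.4) is log-concave.

*Step 2: its asymptotics.* In the coordinates $(t_0,E_1,\dots,E_{n-1})$, the ordered sample has law proportional to
$$e^{-W(t)}\,dt_0\prod_le^{-E_l}\,dE_l,\qquad E_l>0.$$
For independent exponential $E_l$, the vector $(t_1,\dots,t_k)$ tends to a standard Gaussian vector. Each of its exponential moments stays bounded for large $n$. It follows that $t\Rightarrow\lambda$ under (5.4), with convergence of moments. It also follows that laws of large numbers for the $E_l$ remain valid.

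Fix $u\in(0,1)$, and let $\bar x$ be the sample mean. Since $I(v)\ge c\min(v,1-v)$, the coefficients in the following sum are bounded, and in probability
$$x_{(\lceil un\rceil)}-\bar x=\frac1n\sum_l\frac{l/n-1_{\{l\ge un\}}}{I_n(l/n)}E_l\ \longrightarrow\ \int_0^1\frac{v-1_{\{v\ge u\}}}{I(v)}\,dv=G^{-1}(u).$$
As $\bar x\to0$, the marginal laws tend to $G$, and so do their moments.

*Step 3: normalization.* By exchangeability, the covariance of (5.4) is scalar on the diagonal direction and on its orthogonal complement. Both scalars tend to one. Passing to the isotropic image thus centers $t_0$, and multiplies it and the spacings by factors tending to one.

For the resulting exchangeable vector, $F\to G$ still holds. Taylor's formula and (4.5) give
$$\sqrt n\,(\Lambda_{\kappa_j}-\mathbf E\Lambda_{\kappa_j})=\int Z_n\,\kappa_j'(G)\,dx+o(1)\quad\text{in }L^1.$$
Hence the functionals $\zeta_0,\zeta(\kappa_1),\dots,\zeta(\kappa_k)$ of $Z_n$ converge jointly to $\lambda$.

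*Step 4: the whole process.* Choose an orthonormal sequence $(\kappa_j)$ whose span is dense in $C_c^\infty(0,1)$ for the $C^1$ norm. A diagonal argument over $k$ and over the approximations (5.3) gives one sequence of vectors for which all these functionals have the required joint limits.

By Theorem 2.2, this sequence $Z_n$ is tight. By Section 5.1, its limits vanish outside $J_G$. The chosen functionals separate such elements of $\mathcal H$: if every $\zeta(\kappa_j)$ vanishes, the element is a multiple of $p$, and $\zeta_0$ determines the multiple. Hence every limit has the law of $Z$. $\square$

# Chapter 6. Applications

## 6.1 The Shape of the Thin Shell

*Proof of Theorem 2.4.* By (A), $(|X|^2-n)/(2\sqrt n)$ is centered and bounded in $L^2$. Its difference from $|X|-\sqrt n$ tends to zero in probability. So all limit laws are centered.

**Necessity for log-concave vectors.** We prove a joint statement:
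$$\text{every limit law of }(X_1,\ |X|-\sqrt n)\text{ is }\operatorname{diag}(0,\tfrac12)\text{-log-concave}.\tag{6.1}$$
We may assume that $\mu$ is regular. Apply Proposition 3.2 with
$$T=\big(x_1,\ (|x|^2-n)/\sqrt{8n}\big),\qquad B=\operatorname{diag}(0,1).$$
Writing $\nu=\nu_n$, we must show that
$$\int\langle x,w\rangle\,d\nu\le\sqrt{2n}\,\big[(1+o(1))\|Dw\|_{L^2(\nu)}+o(1)\|w\|_{L^2(\nu)}\big].\tag{6.2}$$

Use (3.2) with $\varepsilon=n^{-1/4}$. Let $a_y$ be the barycenter of $\mu_y$, and put $\tilde X=X-a_y$. Applying (A) to quadratic forms and using duality, we get
$$\|\operatorname{Cov}_{\mu_y}(f,\tilde X\otimes\tilde X)\|_{HS}^2\le C\|A_y\|_{op}^2\operatorname{Var}_{\mu_y}f.\tag{6.3}$$
Differentiation gives
$$D_ya_y=\sqrt\varepsilon A_y,\qquad\partial_{y_i}A_y=\sqrt\varepsilon\operatorname{Cov}_{\mu_y}(X_i,\tilde X\otimes\tilde X).$$
The vector $Y$ has bounded Poincaré constant. Thus (B) and (6.3) imply
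$$\mathbf E|a_Y|^2\le C\varepsilon n,\qquad\mathbf E\|A_Y-\mathbf EA_Y\|_{HS}^2\le C\varepsilon n.\tag{6.4}$$
Moreover, $0\le\mathbf EA_Y\le\mathrm{Id}$.

Now let $X$ have law $\nu$. Its conditional law given $Y=y$ is
$$\nu_y=z_y^{-1}e^{-Q_n(T)}\mu_y,$$
where $z_y\le1$ is the normalizing constant. The new law of $Y$ has density at most $Cz_y$ relative to the old one. Since $\varepsilon\ge\eta_n$ for large $n$, (3.4) shows that $\nu_y$ is log-concave.

The density $d\nu_y/d\mu_y$ has variance at most $1/z_y$. By Cauchy–Schwarz and (6.3), the barycenter $a_y'$ and covariance $A_y'$ of $\nu_y$ satisfy
$$|a_y'-a_y|^2\le\frac{\|A_y\|_{op}}{z_y},$$
$$\|A_y'\|_{HS}\le\|\mathbf E_{\nu_y}\tilde X\otimes\tilde X\|_{HS}\le\|A_y\|_{HS}+\frac{C\|A_y\|_{op}}{\sqrt{z_y}}.$$
With (6.4), these give $\mathbf E_\nu|a_Y'|^2=o(n)$ and $\mathbf E_\nu\|A_Y'\|_{HS}^2\le n+o(n)$.

Write $x=(x-a_y')+a_y'$, apply (C) to each $\nu_y$, and average using Cauchy–Schwarz. This proves (6.2), and hence (6.1).

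**Necessity for convex bodies.** We use the standard cone construction. Let $X$ be isotropic and uniform on $K$, and let $R$ be an independent Gamma variable with shape $n+1$. The density of $(R,RX)$ is proportional to $e^{-r}1_{\{r>0,\,x\in rK\}}$. So
$$X^*=\Big(\frac{R-n-1}{\sqrt{n+1}},\ \frac{RX}{\sqrt{(n+1)(n+2)}}\Big)$$
is isotropic and log-concave in $\mathbf R^{n+1}$.

If $|X|-\sqrt n\Rightarrow\xi$, then
$$(X_1^*,\ |X^*|-\sqrt{n+1})\Rightarrow(\gamma,\ \gamma+\xi),$$
where $\gamma$ is standard normal and independent of $\xi$. Either $\xi$ is constant, or it has a log-concave density $e^{-U}$. In the latter case, (6.1) says that
$$U(t_1-t_0)+t_0^2/2-t_1^2/4$$
is convex. Restricting to the line $(t_0,t_1)=(s,2s)$ shows that $U(s)-s^2/2$ is convex.

**Sufficiency.** Let $v=2$ in part 1 and $v=1$ in part 2. If $W$ is convex and $M$-Lipschitz, then $H(t)=W(t+vM)+Mt$ is convex and nondecreasing. The densities proportional to $e^{-H(t)-t^2/(2v)}$ and $e^{-W(t)-t^2/(2v)}$ are translates of each other.

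We may also truncate $H$ from below and add a constant. By approximation and a diagonal argument, it is therefore enough to realize the centered translate of
$$\text{const}\cdot e^{-H(t)-t^2/(2v)}\,dt,\qquad H\ge0\text{ finite, convex and nondecreasing}.\tag{6.5}$$
Put $t(x)=(|x|^2-n)/(2\sqrt n)$. Then $H(t(x))$ is convex in $x$.

*Case I: $v=2$.* For independent centered standard exponential coordinates, $t\Rightarrow N(0,2)$. Multiply their density by $e^{-H(t(x))}$. The new law is exchangeable and log-concave. Under it, $t$ converges to (6.5), with convergence of means.

The component $x^\perp$ orthogonal to the diagonal is centered, has scalar covariance, and is uncorrelated with the diagonal component. The latter is bounded in $L^2$. So the isotropic image $X$ satisfies
$$|X|^2=(n-1)\frac{|x^\perp|^2}{\mathbf E|x^\perp|^2}+O_{L^1}(1).$$
Consequently $|X|-\sqrt n=t-\mathbf Et+o(1)$ in probability.

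*Case II: $v=1$.* Let $x$ be uniform on the isotropic regular simplex $\Sigma_n$. Its barycentric coordinates are $E_i/\sum_lE_l$, with $n+1$ independent standard exponential $E_i$. Expanding gives
$$t=\frac1{2\sqrt n}\sum_i\big[(E_i-1)^2-1-2(E_i-1)\big]+o_{\mathbf P}(1)\Rightarrow N(0,1).$$

With $m=\lfloor\log n\rfloor$, consider the convex body
$$\{(x,z)\in\Sigma_n\times\mathbf R^m:\ |z|\le1-H(t(x))/m\}.$$
Its $x$-marginal has weight $(1-H(t)/m)_+^m$, which tends uniformly to $e^{-H(t)}$. So $t$ again converges to (6.5), with convergence of means.

By symmetry, the body is centered and becomes isotropic after rescaling $x$ and $z$ separately. The $z$-coordinates then contribute $O_{L^1}(m)$ to the squared norm. Hence $|X|-\sqrt{n+m}=t-\mathbf Et+o(1)$ in probability. $\square$

**Remark.** In Theorem 2.3, convergence of the marginals alone does not imply (c). Rotate a vector of independent centered exponential variables by an orthogonal matrix with entries $O(n^{-1/2})$. The marginals become Gaussian, and $\int xZ_n\,dx\Rightarrow N(0,2)$. For Gaussian $G$, condition (c) applied to cutoffs of $\kappa=I$ would force $\operatorname{Var}\int xZ\,dx\le1$. We do not obtain an exact description of the process limits for arbitrary nonexchangeable data.

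## 6.2 Random Matrices

**Corollary 6.1.** *Let $M=n^{-1/2}(\xi_{jl})$ be a real symmetric $n\times n$ matrix. Suppose that $(\xi_{jl})_{j\le l}$ has a log-concave density satisfying $\mathrm{PI}(\sigma^2)$, with $\sigma$ fixed. If $g_1,\dots,g_k$ have bounded first and second derivatives, then*
$$\big(\operatorname{tr}g_j(M)-\mathbf E\operatorname{tr}g_j(M)\big)_{j\le k}$$
*is tight, and all its limit laws are log-concave.*

*Proof.* As a function of the entries, $\operatorname{tr}g(M)$ is $\sqrt2\|g'\|_\infty$-Lipschitz, which gives tightness. The trace of a convex function of a symmetric matrix is convex. Hence
$$\operatorname{tr}g(M)+\frac{\|g''\|_\infty}n\sum_{j\le l}\xi_{jl}^2$$
is convex. Theorem 3.1 applies with $\eta_n=O(1/n)$. $\square$

# Appendix. The Stein Kernel Bound

The following argument for (C) is due to Chen–Klartag and Letwin [10, 21].

By approximation, assume that $X$ has density $e^{-V}$ on a bounded convex domain, with $V$ smooth and convex and all its derivatives bounded. By the results in [17], there is a smooth convex $\varphi$ such that $\nabla\varphi$ transports $e^{-\varphi}dx$ to the law of $X$. Its Hessian $H=\nabla^2\varphi$ is positive definite and bounded.

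All integrals below are with respect to $e^{-\varphi}dx$. Integration by parts gives
$$\int H=A,\qquad\mathbf E\langle X,w(X)\rangle=\int\operatorname{tr}\big(Dw(\nabla\varphi)H\big).$$
So it suffices to prove $\int\|H\|_{HS}^2\le2\|A\|_{HS}^2$.

The operator $\mathcal Lu=\operatorname{tr}(H^{-1}\nabla^2u)-\langle\nabla V(\nabla\varphi),\nabla u\rangle$ is symmetric, with energy density $\mathcal E(u)=\langle H^{-1}\nabla u,\nabla u\rangle$. Differentiating $\log\det H=V(\nabla\varphi)-\varphi$ twice gives
$$\mathcal LH+H=H\,\nabla^2V(\nabla\varphi)\,H+N,\qquad N_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).$$
Work at a point where $H$ is diagonal, with eigenvalues $\lambda_i$. Symmetrizing over the three indices shows that
$$\operatorname{tr}(HN)=\sum_{i,j,l}\frac{\lambda_i\varphi_{ijl}^2}{\lambda_j\lambda_l}\ \ge\ \sum_{i,j,l}\frac{\varphi_{ijl}^2}{\lambda_l}=\sum_{i,j}\mathcal E(H_{ij})=:\mathcal E(H).$$
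Thus $\operatorname{tr}(H\mathcal LH)+\|H\|_{HS}^2\ge\mathcal E(H)$.

Multiply by $\chi(\varphi/R)^2$, with $\chi$ as in Section 4.3, and integrate by parts. Since $\mathcal L\varphi$ is bounded, $\int\mathcal E(\chi(\varphi/R))=O(1/R)$. As $H$ is bounded, letting $R\to\infty$ gives
$$2\int\mathcal E(H)\le\int\|H\|_{HS}^2.$$
Finally, the Brascamp–Lieb inequality, applied to each entry of $H$, gives
$$\int\|H\|_{HS}^2-\|A\|_{HS}^2\le\int\mathcal E(H).$$
The last two inequalities prove (C). $\square$
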